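# Holding accelerates the Diaconis–Holmes–Neal sampler: the optimal exponent is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the multiparameter Diaconis–Holmes–Neal sampler on $n$ sites can converge when each step is skipped with a fixed probability. With a single parameter, the best spectral gap has order $1/n$. With $n$ parameters and no holding, we show that it is at most $n^{-1}\log^3 n$. When both are allowed, we construct a chain with gap of order $n^{-2/3}$, and prove that no choice of parameters exceeds $n^{-2/3}\log^8 n$. The chain reaches total variation distance $\exp(-n^{1/3})$ in $O(n)$ steps.

*MSC:* 60J10; 15A18; 39A70

*Keywords:* Diaconis–Holmes–Neal sampler; Lazy Markov chains; Spectral abscissa; Jacobi matrices

## 1. Introduction

A Markov chain used for sampling usually belongs to a family with a common stationary distribution, and one would like to know the fastest member of the family. For reversible chains on a given graph this is a convex problem [1]. Without reversibility convexity is lost, but faster chains become available. Diaconis, Holmes and Neal [4] gave the random walk on a path of $n$ sites a direction of travel, and thereby reduced its mixing time from order $n^2$ to order $n$.

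Gade and Overton [7] allowed the probability of reversing direction to depend on the site. Their chain has states $(\pm,j)$, $1\le j\le n$. A step first advances the state by one position around the cycle
$$(+,1)\to\cdots\to(+,n)\to(-,n)\to\cdots\to(-,1)\to(+,1).$$
It then changes the sign with probability $y_j$, where $j$ is the new site. The transition matrix $K=K(\mathbf y)$ is doubly stochastic. It is the matrix (3.1) of [7], with $y_1=x_n$ and $y_{j+1}=x_j$.

Call the eigenvalues that remain after deleting one copy of $1$ *nontrivial*, and let $\rho^R$ be their largest modulus. The best constant $\mathbf y$ gives $1-\rho^R(K)\sim\pi/n$. Gade and Overton conjectured, on the strength of computations and a local analysis, that the extra parameters bring no improvement.

We ask what those parameters can do for the lazy chain
$$K_h=hI+(1-h)K,\qquad 0<h<1.$$
Holding is normally a device for removing periodicity, at the price of a constant factor. Here it changes the exponent. For fixed $h$, the optimal value of $1-\rho^R$ is as follows.

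| | one parameter | $n$ parameters |
|---|---|---|
| without holding | order $n^{-1}$, by [7] | $n^{-1+o(1)}$ |
| with holding | order $n^{-1}$ | $n^{-2/3+o(1)}$ |

The closest earlier work concerns the damped wave equation, which is the continuum limit of such walks [9]. Castro and Cox [2] found that the damping $1/x$ brings a string to rest in finite time, and that bounded approximations to it give arbitrarily large decay rates; see also [6]. Our construction starts from their profile. In a similar spirit, Ishiwata and Muroya [8] made the SOR iteration for tridiagonal systems nilpotent by varying the relaxation parameter. For the sampler, the extra step taken at each end of the path obstructs exact cancellation, and this obstruction produces the exponent $2/3$.

Our use of a symmetric operator to study real eigenvalues follows Cox and Zuazua [3], and Dietert and Evans [5], who consider the corresponding optimization on a continuous circle. Lifted paths with holding and constant rates, whose gap for the uniform target has order $1/n$, are studied in [11]. Mehta and Schulman [10] give other doubly stochastic matrices whose gap far exceeds their conductance.

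Section 2 disposes of the one-parameter case. Section 3 constructs the fast chain (Theorem 1). Section 4 proves that its exponent is globally optimal (Theorem 2), and Section 5 shows that holding is indispensable (Theorem 3). We do not determine whether the logarithms in the upper bounds are needed.

Throughout, $n$ is sufficiently large, and $c,C$ denote positive absolute constants that may change from line to line.

## 2. The one-parameter problem with holding

Define
$$\operatorname{gap}(K)=1-\max\{\operatorname{Re}\lambda:\ \lambda\text{ a nontrivial eigenvalue of }K\}.$$
This is the asymptotic decay rate of the continuous-time chain $e^{t(K-I)}$. For $|\lambda|\le1$ we have $|h+(1-h)\lambda|^2\le 1-2h(1-h)(1-\operatorname{Re}\lambda)$. Hence
$$h(1-h)\operatorname{gap}(K)\le 1-\rho^R(K_h)\le(1-h)\operatorname{gap}(K),\tag{2.1}$$
and it suffices to optimize $\operatorname{gap}(K)$.

If every $y_j$ equals $x$, then by [7, Lemma 2] one eigenvalue is
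$$(1-x)\cos(\pi/n)+\sqrt{x^2-(1-x)^2\sin^2(\pi/n)}.$$
Its real part is least when the square root vanishes. At that value of $x$ it equals $\rho^R(K)$ [7, Section 2]. The best one-parameter gap is therefore
$$1-\frac{\cos(\pi/n)}{1+\sin(\pi/n)}\sim\frac\pi n .$$

## 3. The $n$-parameter problem with holding: a fast chain

### 3.1. Reduction of $K$ to tridiagonal form

By continuity of eigenvalues, we may assume in all proofs that $y_j<1$. Put
$$a_j=\frac{y_j}{1-y_j},\qquad \xi_j=j-\tfrac12,\qquad g_j(\lambda)=(1+a_j)\lambda+(1-a_j)\lambda^{-1}.$$
Any numbers $a_j\ge0$ define a chain.

Let $H(\lambda)$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $g_1+1,g_2,\dots,g_{n-1},g_n+1$. Write $D_{i,j}$ for its principal minor on $[i,j]$. Let $\phi_j(\lambda)$ be the solution of
$$v_{j+1}+v_{j-1}=g_j(\lambda)v_j\tag{3.1}$$
with $\phi_0=-1$ and $\phi_1=1$. Then $D_{1,j}=\phi_{j+1}$ for $j<n$, and $\det H=\phi_n+\phi_{n+1}$.

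**Lemma 1.** *If $\lambda_1,\dots,\lambda_{2n-1}$ are the nontrivial eigenvalues of $K$, then*
$$\lambda^n\det H(\lambda)=(\lambda+1)\prod_j(1+a_j)\prod_k(\lambda-\lambda_k).$$

**Proof.** Let $\Sigma$ be the involution that exchanges $(+,j)$ with $(-,j+1)$ and fixes $(-,1)$ and $(+,n)$. Let $V$ have columns $e_{(+,j)}-e_{(-,j)}$. Then
$$K=\Sigma\big(I-V\operatorname{Diag}(1-y_j)V^T\big),\qquad V^TV=2I,\qquad V^T\Sigma V=H-\operatorname{Diag}(g_j).$$
Also $\det(\lambda I-\Sigma)=(\lambda-1)^{n+1}(\lambda+1)^{n-1}$ and $(\lambda I-\Sigma)^{-1}\Sigma=(\lambda\Sigma+I)/(\lambda^2-1)$. The identity $\det(I+XY)=\det(I+YX)$ now gives
$$\det(\lambda I-K)=\frac{\lambda-1}{\lambda+1}\prod_j(1-y_j)\,\det(\lambda H).\qquad\square$$

We also need the discrete form of a standard Volterra estimate.

**Lemma 2.** *Let $\Lambda=\max(|\lambda|,|\lambda|^{-1})$, choose $s\in\{\lambda^2,\lambda^{-2}\}$ with $|s|\le1$, and put $w_j=\min(j,|1-s|^{-1})$. For $j\ge1$, every solution of (3.1) satisfies*
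$$|v_j|\le4\max(|v_0|,|v_1|)\,w_j\Lambda^{j-1}\exp\Big(2\sum_{k<j}a_k\min(1,k|1-s|)\Big).$$

**Proof.** Suppose $|\lambda|\le1$ and put $q_j=\lambda^{j-1}v_j$. Variation of constants gives
$$q_j=q_j^0-\sum_{1\le k<j}a_k(1-s^{j-k})q_k,\qquad |q_j^0|\le4w_j\max(|v_0|,|v_1|),$$
where $q^0$ corresponds to $a=0$. Use $|1-s^{j-k}|\le2|1-s|w_j$ and apply Gronwall's inequality to $|q_j|/w_j$. For $|\lambda|>1$, replace $(\lambda,a)$ by $(1/\lambda,-a)$. □

### 3.2. Choice of the parameters

If $a_j=1/\xi_j$, then $v_j=\xi_j\lambda^j$ solves (3.1). This is the discrete counterpart of the solution in [2]. For $\lambda$ near $1$ it is far from satisfying the right boundary condition $v_n+v_{n+1}=0$. If it satisfied the left condition $v_0+v_1=0$, there would be no nontrivial eigenvalues near $1$. In fact $v_0+v_1=(\lambda-1)/2$. We perturb the profile to make this error exponentially small near $1$.

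Take
$$a_1=\tfrac32,\qquad a_j=\frac1{\xi_j}+\frac{b_j}{\xi_j^2}\quad(j\ge2),\qquad \|b\|_1\le\tfrac1{100},\tag{3.2}$$
where $b$ is an infinite real sequence. The chain uses only $a_1,\dots,a_n$. Thus $y_1=3/5$ and $y_j=2/(2j+1)+O(j^{-2})$.

Put $s=\lambda^2$. Substitution shows that $v_j=\xi_j\lambda^jf_j$ solves (3.1) for $j\ge2$ whenever
$$f_{j+1}=f_j+\frac{(1-s)u_j}{\xi_j\xi_{j+1}}\quad(j\ge1),\qquad u_{j-1}=su_j+b_jf_j\quad(j\ge2).\tag{3.3}$$
The solution $v=\lambda\phi/2$ has $f_1=1$ and $f_2=1-(1-\lambda)^2/(6\lambda^2)$. For $\lambda$ near $1$, it therefore corresponds to the initial data
$$f_1=1,\qquad u_1=U_*(s):=-\frac{1-\sqrt s}{8s(1+\sqrt s)}.\tag{3.4}$$
The value $a_1=3/2$ was chosen so that $U_*(1)=0$.

Let $\mathcal A$ be the Banach algebra of power series in $s$ with real, absolutely summable coefficients.

**Lemma 3.** *There is an absolute constant $\eta>0$ with the following property. For every $U\in\mathcal A$ with $\|U\|\le\eta$, there is a sequence $b$ as in (3.2) for which (3.3) has a solution on $|s|\le1$ with $f_1=1$, $u_1=U(s)$, and $|f_j-1|\le1/24$ for all $j$.*

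**Proof.** Consider the equations
$$u_j=\sum_{k>j}s^{k-j-1}b_kf_k,\qquad f_j=1+(1-s)\sum_{1\le l<j}\frac{u_l}{\xi_l\xi_{l+1}},$$
which imply (3.3). They have the form $f=1+T_bf$ in $\ell^\infty(\mathcal A)$, where $T_b$ is linear in $b$. Since $\sum_{l\ge1}(\xi_l\xi_{l+1})^{-1}=2$, we have $\|T_b\|\le4\|b\|_1$. So $f=(I-T_b)^{-1}1$ depends smoothly on $b$, and $\|f_j-1\|\le1/24$.

The map $b\mapsto u_1$ vanishes at $0$. Its derivative there is the isometry $b\mapsto\sum_{k\ge2}b_ks^{k-2}$ of $\ell^1$ onto $\mathcal A$. Apply the inverse function theorem. □

### 3.3. Approximation of $U_*$

The next proof uses Carleman's classical device of a quenching function.

**Lemma 4.** *There is an absolute constant $r>0$ such that, for every $0<\theta\le r/2$, some $U\in\mathcal A$ with $\|U\|\le\eta$ satisfies*
$$|U(s)-U_*(s)|\le e^{-r/\theta}\qquad(|s|\le1,\ |1-s|\le\theta).$$

**Proof.** Let $r\le1/6$, write $z=1-s$, and define
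$$\omega(z)=\int_{-\theta}^{\theta}\frac{dt}{z-it},\qquad E(z)=\frac{z^2+\theta^2}{(z+4r)^2}\,e^{-r\omega(z)/\theta}.$$
For $\operatorname{Re}z>0$, the real part of $\omega$ is the angle subtended at $z$ by $[-i\theta,i\theta]$, and $\omega'=-2\theta/(z^2+\theta^2)$. In this half-plane we therefore have $|E|\le1$ and $|E'|\le C/r$, and also $|E|\le e^{-r/\theta}$ when $|z|\le\theta$. On the annulus $r\le|z|\le3r$, the function $E$ is analytic, $|E|\ge c$, and $|U_*(1-z)|\le Cr$.

For $\operatorname{Re}z>0$ set
$$U(1-z)=\frac1{2\pi i}\oint_{|t|=\varrho}\frac{U_*(1-t)}{t-z}\Big(1-\frac{E(z)}{E(t)}\Big)dt .$$
The singularity at $t=z$ is removable, so the integral is independent of $\varrho\in[r,3r]$. Choosing $\varrho$ with $\big||z|-\varrho\big|\ge r$ gives $|U|\le Cr$ and $|U'|\le C$ in the unit disc.

The Taylor coefficients $c_k$ of $U$ are real by symmetry. By Cauchy–Schwarz and Parseval,
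$$\sum|c_k|\le\Big(\sum(1+r^2k^2)c_k^2\Big)^{1/2}\Big(\sum\frac1{1+r^2k^2}\Big)^{1/2}\le C\sqrt r .$$
For $|z|\le\theta$, Cauchy's formula gives $|U-U_*|\le Cr|E(z)|$. Fix $r$ small enough, and extend the estimate to $|s|=1$ by continuity. □

### 3.4. Location of the eigenvalues

**Theorem 1.** *There is a choice of $\mathbf y$ with $\operatorname{gap}(K)\ge cn^{-2/3}$. For this choice and fixed $0<h<1$, there are constants $c_h,C_h>0$ such that, for large $n$,*
$$\max_x\|K_h^t(x,\cdot)-\pi\|_{TV}\le\exp(-c_h\,t\,n^{-2/3})\qquad\text{for all }t\ge C_hn,$$
*where $\pi$ is the uniform distribution.*

**Proof.** Put $\gamma=(r/9n)^{2/3}$ and $\theta=3\sqrt\gamma$. Choose $U$ by Lemma 4, and then $b$ and $f$ by Lemma 3. Suppose $|\lambda|\le1$ and $\operatorname{Re}\lambda\ge1-\gamma$. Then $|1-s|\le\theta$, so
$$|U_*(s)-U(s)|\le e^{-3\gamma n}\le|s|^n.$$

Let $(\hat f,\hat u)$ solve (3.3) with $\hat f_1=0$ and $\hat u_1=U_*-U$. Put $X=\max_{2\le j\le n+1}|s|^{j-2}|\hat f_j|$. The two equations in (3.3) give
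$$|s|^{j-1}|\hat u_j|\le|s|^n+\|b\|_1X\quad(j\le n),\qquad X\le2\theta\big(|s|^n+\|b\|_1X\big).$$
Hence $|\hat f_j|\le3\theta$ for $j\le n+1$. By (3.4),
$$\det H=2\lambda^{n-1}\big[\xi_n(f_n+\hat f_n)+\lambda\xi_{n+1}(f_{n+1}+\hat f_{n+1})\big].$$
Both expressions in parentheses are within $1/10$ of $1$, and $\lambda=1+o(1)$. Thus
$$|\det H(\lambda)|\ge|\lambda|^n,\tag{3.5}$$
and Lemma 1 gives $\operatorname{gap}(K)\ge\gamma$.

For the second assertion, use the maximum row sum norm. Outside the unit disc, $\|(\lambda I-K)^{-1}\|\le(|\lambda|-1)^{-1}$. Since $\sum a_j\le C\log n$, Lemmas 1 and 2 show that $\prod(1+a_j)\operatorname{adj}(\lambda I-K)$ has norm at most $n^C$ on $|\lambda|=1+1/n$, and hence inside that circle.

With (3.5), this bounds the resolvent by $n^C|\lambda|^{-2n}$ on the chord $\operatorname{Re}\lambda=1-\gamma$ of the unit disc. At the ends of the chord the bound is $n^C$. A Neumann series therefore lets us prolong the chord to a circle $|\lambda|=1+n^{-C'}$, with $C'\ge1$, keeping a polynomial bound on the added pieces.

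Close the contour along the left arc of that circle. It encloses exactly the nontrivial eigenvalues, and $|h+(1-h)\lambda|^2\le1-h(1-h)\gamma$ on it. Cauchy's formula bounds the total variation distance by
$$n^C\exp\big(3\gamma n-h(1-h)\gamma t/2\big).$$
Since $\gamma n/\log n\to\infty$, the assertion follows. □

## 4. The $n$-parameter problem with holding: optimality of the exponent

We show that a larger gap would force a polynomial $F$, which measures the boundary error, to be extremely small near $1$. Subharmonicity carries this smallness across the disc. A Wronskian then shows that $F(\lambda)$ and $F(-\lambda)$ cannot both be so small. The main difficulty is to exclude isolated sites with $y_j$ very close to $1/2$.

### 4.1. Consequences of a spectral gap

In this subsection, assume $\operatorname{gap}(K)\ge\gamma$, where $n^{-1}\log^3n\le\gamma\le1$. The symmetric matrix $H_\mu=H(e^{-\mu})$ has quadratic form
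$$\sum_{j<n}(v_{j+1}-v_j)^2+2v_1^2+2v_n^2+\sum_j(2\cosh\mu-2-2a_j\sinh\mu)v_j^2.\tag{4.1}$$
It is positive definite at $\mu=0$. By Lemma 1 it is nonsingular for $0\le\mu\le\gamma$, so it is positive definite throughout that range.

**Lemma 5.** *Let $0<\mu_*\le1$. Suppose that, for $0<\mu\le\mu_*$, the restriction of $H_\mu$ to the sites $j\le2/\mu$ is positive semidefinite. Then, for $1\le\ell\le4n/5$ and $t\ge0$,*
$$\sum_{\ell/2\le j\le\ell}a_j\le C\Big(1+\frac1{\mu_*\ell}\Big),\qquad \sum_{j\le\ell}ja_j\le C\Big(\ell+\frac{\log n}{\mu_*}\Big),$$
$$\sum_{j\le4n/5}a_j\min(1,jt)\le C\Big(1+\frac t{\mu_*}\Big)\log n .$$

**Proof.** In (4.1) take $\mu=\min(\mu_*,1/\ell)$. Let $v$ equal $1$ on $[\ell/2,\ell]$, fall linearly to zero at $0$ and $6\ell/5$, and vanish beyond. This gives $\mu\sum_{\ell/2\le j\le\ell}a_j\le C/\ell$, which is the first bound. The others follow by summing over dyadic blocks. □

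The lemma applies with $\mu_*=\gamma$ from either end of the path. In particular, $\sum a_j\le n$, and the sum over $[n/4,3n/4]$ is bounded. Lemma 2 then gives
$$|D_{i,j}(\lambda)|\le\Lambda^{j-i+1}\exp\big(C(1+|1-\lambda|/\gamma)\log n\big)\tag{4.2}$$
for initial or final intervals of length at most $3n/4$, and for subintervals of $[n/4,3n/4]$. The same bound holds for $[1,n]$, by the identity $D_{1,n}=D_{1,j}D_{j+1,n}-D_{1,j-1}D_{j+2,n}$ with $j=\lfloor n/2\rfloor$.

Write $t_k=\operatorname{tr}K^k$, which is nonnegative.

**Lemma 6.** *For $1/n\le\mu\le\gamma$, we have $\sum_{k\ge1}t_ke^{-\mu k}\le C\mu^{-1}\log n$.*

**Proof.** By Lemma 1,
$$\prod_j(1+a_j)\exp\Big(-\sum_k\frac{t_ke^{-\nu k}}k\Big)=\tanh(\nu/2)\,e^{-n\nu}\det H(e^\nu).$$
For $\nu=\mu$ and $\nu=\mu/2$, the right side is at most $n^C$ by (4.2). It is at least $c/n$, because $H(e^\nu)$ dominates the tridiagonal matrix with entries $(-1,2\cosh\nu,-1)$, whose determinant is at least $e^{n\nu}$. Divide the two identities, take logarithms, and use $e^{-\mu k/2}-e^{-\mu k}\ge\frac12\mu ke^{-\mu k}$. □

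### 4.2. Estimation of the boundary error

For the rest of Section 4, set
$$\gamma=n^{-2/3}\log^8n,\qquad L=\log^3n,\qquad\delta=\gamma/L,\qquad m=\lfloor3n/4\rfloor,$$
and suppose, for a contradiction, that $\operatorname{gap}(K)\ge\gamma$. Define the polynomial
$$F(\lambda)=\lambda^m\big(\phi_{m+1}(\lambda)-\lambda\phi_m(\lambda)\big).$$

**Lemma 7.** *After reflecting the path if necessary, $|F|\le e^{-n\delta/3}$ on at least half, by length, of the arc $\Gamma=\{e^{-\delta+it}:|t|\le\sqrt\gamma/2\}$.*

**Proof.** Let $\lambda\in\Gamma$, and let $\zeta$ range over $-1$ and the nontrivial eigenvalues. By Lemma 6,
$$\sum_\zeta\frac{1-|\zeta\lambda|^2}{|1-\zeta\lambda|^2}=2n+2\operatorname{Re}\sum_{k\ge1}\big(t_k-1+(-1)^k\big)\lambda^k=2n+o(n).$$
Each numerator is at most $1-|\zeta|^2+2\delta$. The gap assumption says that $1-|\zeta|^2+|1-\zeta|^2\ge2\gamma$. So either $1-|\zeta|^2\ge\gamma$, or $|1-\zeta\lambda|\ge\sqrt\gamma/3$. Since $\delta=o(\gamma)$, it follows that
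$$\sum_\zeta\frac{1-|\zeta|^2}{|1-\zeta\lambda|^2}\ge2n-o(n).$$
The multiset of the $\zeta$ is closed under conjugation. Lemma 1 therefore gives
$$\left|\frac{\det H(\lambda)}{\det H(1/\lambda)}\right|^2=\prod_\zeta\left(1-\frac{(1-|\lambda|^2)(1-|\zeta|^2)}{|1-\zeta\lambda|^2}\right)\le e^{-(4-o(1))n\delta}.$$
At $\lambda$ and $1/\lambda$, the last factor in (4.2) is $e^{o(n\delta)}$. Hence $|D_{1,n}(\lambda)|\le e^{-(1-o(1))n\delta}$.

Let $\tilde F$ be the polynomial $F$ for the reflected path. Expand $F\tilde F$ into four products $D_{1,j}D_{i,n}$, with $i=n/4+O(1)$ and $j=3n/4+O(1)$. Apply Euler's identity for continuants,
$$D_{1,j}D_{i,n}=D_{1,n}D_{i,j}+D_{1,i-2}D_{j+2,n}.$$
By (4.2), each product has modulus at most $e^{(1/2+o(1))n\delta}$. The factor $\lambda^{2m}$ then gives $|F\tilde F|\le e^{-(1-o(1))n\delta}$ on $\Gamma$. At each point of $\Gamma$, one of the two factors thus satisfies the stated bound. □

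Fix this orientation, and put $J(\mu)=\lfloor4L/\mu\rfloor$. Let $\mu_*$ be the largest number in $[\gamma,1]$ such that, for all $0<\mu<\mu_*$, the restriction of $H_\mu$ to the sites $j\le J(\mu)$ is positive definite. At $\mu_*$ the restriction is positive semidefinite. So Lemma 5 applies, and Lemma 2 gives
$$\log|F(\lambda)|\le C(1+|1-\lambda|/\mu_*)\log n\qquad(|\lambda|=e^{-\delta}).$$

Let $2\delta\le\mu\le\mu_*$. The Poisson kernel of this circle at $e^{-\mu}$ is comparable to $\mu/(\mu^2+t^2)$ for $|t|\le\pi$. It integrates the last bound to $O(\log^2n)$, and it gives mass at least $c\sqrt\gamma/L$ to the set in Lemma 7. Since $n\delta\sqrt\gamma/L=\log^6n$, subharmonicity of $\log|F|$ yields
$$|F(e^{-\mu})|\le e^{-c\log^6n}\qquad(2\delta\le\mu\le\mu_*).\tag{4.3}$$
The same argument at the point $-1/e$ yields
$$|F(-1/e)|\le e^{-c\log^6n}\qquad\text{if }\mu_*=1.\tag{4.4}$$

### 4.3. Construction of a decaying solution

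For $2L/\mu_*\le i\le m$, put $d_i=\min(i,n+1-i)$ and
$$S_i(\mu)=\sum_{|k-i|<d_i}a_ke^{-\mu|k-i|}.$$
Note that $d_i\ge\min(i,n/4)\ge2L/\mu_*$. Call such a site *critical* if $S_i(2L/d_i)>1-e^{-L}$. Call a quantity *negligible* if it is $O(n^{-p})$ for every fixed $p$.

**Lemma 8.** *Let $2\delta\le\mu\le\mu_*$, $\lambda=e^{-\mu}$ and $J=J(\mu)$. Suppose that $(J,m]$ contains no critical site. Then:*

1. *$\phi_{J+1}(\lambda)\ne0$ and $|F(-\lambda)|\ge e^{-C\log^4n}$.*
2. *If $\mu<\mu_*$, then (3.1) has a solution $\psi$ that is positive on $[2,m]$, satisfies $\psi_{m+1}=\lambda\psi_m$, and differs negligibly from $\phi$ on $[0,J]$.*

**Proof.** Note that $J=o(n)$. Consider the Birman–Schwinger matrix
$$G=(\lambda^{|k-l|}a_l)_{J<k,l\le m}.$$
For $J<k\le m$ we have $\mu d_k\ge2L$. Each row sum is therefore at most $1-e^{-L}+ne^{-2L}\le1-e^{-L}/2$. The eigenvalues of $G$ are nonnegative, being those of the positive semidefinite matrix $(\sqrt{a_k}\lambda^{|k-l|}\sqrt{a_l})$. Their sum is at most $C\log n$, by Lemma 5. Hence $\det(I-G)\ge e^{-CL\log n}$.

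A Neumann series gives a positive solution of
$$\psi_k=\lambda^{k-J}+\sum_{l=J+1}^m\lambda^{|k-l|}a_l\psi_l\qquad(J\le k\le m+1).$$
It satisfies (3.1) at $J+1,\dots,m$, with $\psi_{m+1}=\lambda\psi_m$ and $\psi_{J+1}\ge1/e$. Extend it down to $k=0$ by (3.1).

Subtracting the rank-one matrix $(\lambda^{k-l}a_l)$ from $G$ leaves a strictly triangular matrix. The rank-one determinant formula then gives the Jost–Pais identity
$$\lambda^{J-m}\psi_m=1+\sum_{l=J+1}^m\lambda^{J-l}a_l\psi_l=\frac1{\det(I-G)}.$$
Thus $\kappa:=\lambda^{-m}\psi_m\le e^{C\log^4n}$.

The sequence $\chi_k=(-1)^{k-1}\phi_k(-\lambda)$ also solves (3.1), and $\phi_{k+1}\chi_k-\phi_k\chi_{k+1}=2$. Computing the Wronskians of $\psi$ with $\phi$ and $\chi$ at $k=m$, we obtain
$$2\psi=\kappa F(\lambda)\chi-\kappa F(-\lambda)\phi.\tag{4.5}$$
For $k\le J+1$, Lemmas 2 and 5 give $|\phi_k|,|\chi_k|\le e^{CL}$. By (4.3), the first term on the right of (4.5) is at most $e^{-c\log^6n}$ there in absolute value. Taking $k=J+1$ proves (1).

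If $\mu<\mu_*$, positive definiteness gives $\phi_1,\dots,\phi_{J+1}>0$. So $-\kappa F(-\lambda)\ge e^{-CL}$. After multiplying $\psi$ by a positive number, we have $|\psi_k-\phi_k|\le e^{-c\log^6n}$ for $k\le J$.

It remains to check positivity for $2\le k\le J$. The Wronskian of $\phi$ and $\chi$ gives $\max(\phi_k,\phi_{k+1})\ge e^{-CL}$, while $\phi_{k+1}\le g_k\phi_k\le4\phi_k$. Hence $\phi_k\ge e^{-CL}$, and so $\psi_k>0$. □

### 4.4. Exclusion of critical sites

We need some facts about excursions. Start the chain $K$ at $(-,k)$, let $\tau_k$ be the first positive time at which it is at site $k$, and put $R_k(w)=\mathbb E w^{\tau_k}$. Decomposing an excursion at its visits to the neighboring site gives
$$R_1=w,\qquad R_{k+1}=w^2\Big(y_k+\frac{(1-y_k)^2R_k}{1-y_kR_k}\Big)=w^2\,\frac{R_k+a_k(1-R_k)}{1+a_k(1-R_k)}.\tag{4.6}$$
Differentiating at $w=1$, and evaluating $1/(1-R_k)$ at $w=-1$, we find
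$$\mathbb E\tau_k=2k-1,\qquad\mathbb P(\tau_k\text{ is odd})=\frac1{1+2\sum_{l<k}a_l}\ge\frac1{1+2n}.\tag{4.7}$$
An excursion of odd length must use the step from site $1$ to itself, so its length is at least $2k-1$.

**Lemma 9.** *There are no critical sites.*

**Proof.** *Step 1: a critical site is isolated.* Let $i$ be critical, and put $d=d_i$ and $\nu=L/(2d)$. Since $\nu<\mu_*$ and $J(\nu)=8d$, the matrix $H_\nu$ is positive definite on $\{k:|k-i|<d\}$. Test it on $v_k=e^{-\nu|k-i|}$, restricted to this interval. The result is
$$2\sinh\nu\;S_i(L/d)\le2\sinh\nu+Ce^{-L},$$
so $S_i(L/d)\le1+Cne^{-L}$. Subtracting $S_i(2L/d)>1-e^{-L}$ gives
$$\sum_{0<|k-i|<d}a_ke^{-L|k-i|/d}\le Cn^2e^{-L}.$$
Put $\varepsilon=\log^{-3/2}n$. Since $\varepsilon L=\log^{3/2}n$, we conclude that
$$a_i-1\quad\text{and}\quad\sum_{0<|k-i|\le(1-\varepsilon)d}a_k\quad\text{are negligible.}\tag{4.8}$$

*Step 2: every critical site has $d<L/\gamma$.* Suppose otherwise. This step uses only (4.8) and the gap, so by symmetry we may take $i=d$. Put $k_0=\lceil\varepsilon d\rceil$, and start the chain at $(+,k)$, where $k_0<k<d$.

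By (4.7), (4.8) and Markov's inequality, the following happens with probability at least $1/4-o(1)$. The chain runs to $d$, reverses, runs to $k_0$, makes an excursion of length at most $4k_0$, and runs on to $(+,k)$. The total time is $2(d-k_0)+\tau_{k_0}$. Summing over $k$ gives
$$\sum_{|l-2d|\le2k_0}t_l\ge d/5 .$$

On the other hand, for $t\ge d$,
$$\sum_{l\ge0}t_l\,\frac{e^{-t}t^l}{l!}=\operatorname{tr}e^{t(K-I)}\le1+2ne^{-\gamma t}\le2 .$$
Integrate over $|t-2d|\le3k_0$. Since $k_0/\sqrt d\to\infty$, each gamma density $e^{-t}t^l/l!$ with $|l-2d|\le2k_0$ has mass at least $1/2$ there. So the preceding sum of traces is at most $24k_0=o(d)$, a contradiction.

*Step 3: reflection from the left.* Now let $i$ be the largest critical site. By Step 2, $2L/\mu_*\le i<L/\gamma$. Put $\mu_0=10i^{-1}\log n$, and let $\lambda=e^{-\mu}$ with $0\le\mu\le3\mu_0$. Define $P_1=Q_1=1$ and
$$Q_{k+1}=Q_k-a_k(Q_k-\lambda^{2k-1}P_k),\qquad P_{k+1}=P_k-a_k(\lambda^{1-2k}Q_k-P_k).$$
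Induction using (3.1) and (4.6) gives
$$(\lambda^{-1/2}-\lambda^{1/2})\phi_l=Q_k\lambda^{-\xi_l}-P_k\lambda^{\xi_l}\quad(l=k-1,k),\qquad R_k(1/\lambda)=\lambda^{1-2k}\frac{Q_k}{P_k},\tag{4.9}$$
the second being an identity of rational functions.

We claim that $P_i,Q_i=1+o(1)$, uniformly in $\mu$. Indeed, $\mu\varepsilon i=o(1)$, and Lemma 5 gives
$$\mu\sum_{k\le\varepsilon i}ka_k\le C\big(\varepsilon\log n+L^{-1}\log^2n\big)=o(1).$$
For $k\le\varepsilon i$, Lemma 2 therefore gives $|\phi_k|\le Ck$. By (4.9), the increments of $P_k$ and $Q_k$ are then $O(\mu ka_k)$, and they sum to $o(1)$. The sites $\varepsilon i<k<i$ have negligible effect, by (4.8) and the bound $\lambda^{-2i}\le n^{60}$. This proves the claim.

In particular, $R_i$ has no pole in $[1,e^{3\mu_0}]$. By Pringsheim's theorem its power series converges there, and
$$R:=R_i(e^\mu)=\mathbb Ee^{\mu\tau_i}=(1+o(1))e^{(2i-1)\mu}.\tag{4.10}$$

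*Step 4: reflection from the right.* Restrict to $\mu_0\le\mu\le3\mu_0$, so that $n^{19}\le R\le n^{61}$. We have $2\delta\le\mu<\mu_*$ and $J(\mu)>i+1$. Hence Lemma 8(2) supplies a solution $\psi$.

By (4.9), at $l=i,i+1$ the sequence $\phi_l$ equals
$$\big(a_i(R-1)-1\big)\lambda^{l-i}+\big(R-a_i(R-1)\big)\lambda^{i-l}$$
times a common factor lying in $[n^{-C},n^C]$. Both $a_i-1$ and $\psi_l-\phi_l$ are negligible, and $\mu\ge1/n$. Therefore $\psi_l=\alpha\lambda^{l-i}+\beta\lambda^{i-l}$ at these two sites, where
$$\alpha>0,\qquad R\,\frac\beta\alpha=\frac R{R-2}+\text{negligible}=1+O(n^{-19}).\tag{4.11}$$

On $[i,m+1]$, the sequence $\psi_k-\sum_{l=i+1}^m\lambda^{|k-l|}a_l\psi_l$ solves (3.1) with $a=0$. Its value at $m+1$ is $\lambda$ times its value at $m$, so it is a multiple of $\lambda^k$. Comparing at $k=i,i+1$ gives
$$\psi_k=\alpha\lambda^{k-i}+\sum_{l=i+1}^m\lambda^{|k-l|}a_l\psi_l,\qquad\beta=\sum_{l=i+1}^m\lambda^{l-i}a_l\psi_l .$$
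Because $\psi$ and $\alpha$ are positive, the nonnegative matrix $(\lambda^{|k-l|}a_l)_{i<k,l\le m}$ has spectral radius below $1$. Iteration now gives the convergent series
$$\frac\beta\alpha=Z(\lambda):=\sum_{p\ge1}\ \sum_{i<l_1,\dots,l_p\le m}a_{l_1}\cdots a_{l_p}\,\lambda^{(l_1-i)+|l_1-l_2|+\cdots+|l_{p-1}-l_p|+(l_p-i)}.$$
Its coefficients are nonnegative. Every exponent is the length of a closed walk on $\mathbb Z$, and so is even.

*Step 5: parity.* Write
$$\Pi(\mu)=R_i(e^\mu)Z(e^{-\mu})=\sum_{t\in\mathbb Z}c_te^{t\mu},\qquad c_t\ge0 .$$
The terms with $t$ odd come exactly from the odd values of $\tau_i$. Using $2\cosh(t\mu_0)-2\ge\mu_0^2$ for $t\ne0$, followed by (4.7), (4.10) and (4.11), we get
$$\Pi(\mu_0)-2\Pi(2\mu_0)+\Pi(3\mu_0)\ \ge\ \mu_0^2\,Z(e^{-2\mu_0})\,\frac{e^{2\mu_0(2i-1)}}{1+2n}\ \ge\ cn^{-3}.$$
But (4.11) makes the left side $O(n^{-19})$, a contradiction. □

We can now apply Lemma 8(1) at $\mu=\mu_*$. The restriction of $H_{\mu_*}$ to $[1,J(\mu_*)]$ is positive semidefinite and has nonzero determinant, so it is positive definite. If $\mu_*<1$, continuity and the fact that $J$ is nonincreasing contradict the maximality of $\mu_*$. If $\mu_*=1$, the lower bound on $|F(-1/e)|$ contradicts (4.4). Together with Theorem 1, this establishes the main result.

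**Theorem 2.** *For all sufficiently large $n$,*
$$c\,n^{-2/3}\le\max_{\mathbf y\in[0,1]^n}\operatorname{gap}\big(K(\mathbf y)\big)\le n^{-2/3}\log^8n .$$
*Consequently, by (2.1), $\min_{\mathbf y}\rho^R(K_h(\mathbf y))=1-n^{-2/3+o(1)}$ for every fixed $0<h<1$.*

## 5. The $n$-parameter problem without holding

Without holding, the eigenvalues must avoid $-1$ as well as $1$. We show that the two requirements conflict.

**Theorem 3.** *For all sufficiently large $n$ and every $\mathbf y\in[0,1]^n$, we have $1-\rho^R(K(\mathbf y))\le n^{-1}\log^3n$.*

**Proof.** Put $\gamma=n^{-1}\log^3n$, and suppose that $\rho^R(K)\le1-\gamma$ along a sequence of values of $n$. Then Section 4.1 applies. Use Lemma 6 with $\mu=\gamma/(2\log n)$ for $k\le1/\mu$, and the bound $|t_k-1|\le2ne^{-\gamma k}$ for larger $k$. This gives $\sum_{k\ge1}|t_k-1|\le Cn/\log n$.

By Lemma 1, the function $q(\lambda)=\lambda^{1-n}\det H(\lambda)/(\lambda+1)$ therefore satisfies
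$$\frac{\lambda q'(\lambda)}{q(\lambda)}=\sum_{k\ge1}(t_k-1)\lambda^{-k}=O(n/\log n)\qquad(|\lambda|\ge1).\tag{5.1}$$
Put $A=\sum a_k$ and $u_k=\xi_k/n$. We draw three conclusions from (5.1).

First, $A\to\infty$. Indeed, $q(1)=2n$, so $q(e^z)\sim2n$ for $z=\sqrt{\log n}/n$. Lemma 2 gives $q(e^z)\le Ce^{2A}/z$, and hence $e^{2A}\ge c\sqrt{\log n}$.

Second, $H'(1)=2\operatorname{Diag}(a_k)$ and $(H(1)^{-1})_{kk}=nu_k(1-u_k)$. So (5.1) at $\lambda=1$ gives
$$2\sum_ka_ku_k(1-u_k)=1+o(1).\tag{5.2}$$

Third, after conjugation by alternating signs, $-H(-e^z)$ is the Laplacian of the path plus $\operatorname{Diag}(2a_kz+z^2+O(z^3))$. Deleting one vertex from that Laplacian leaves a minor equal to $1$, and deleting two vertices $k<l$ leaves a minor equal to $l-k$. Hence
$$(-1)^n\det H(-e^z)=2Az+\Big(n+4\sum_{k<l}(l-k)a_ka_l\Big)z^2+O(z^3)\qquad(z\to0).$$
So (5.1) at $\lambda=-1$ gives
$$\frac2A\sum_{k<l}(u_l-u_k)a_ka_l\le1+o(1).\tag{5.3}$$

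Consider the measures $\sigma_n=\sum a_k\delta_{u_k}$. By Lemma 5 they are bounded on compact subsets of $(0,1)$. Also $\int_0^\varepsilon u\,d\sigma_n\le C\varepsilon+o(1)$ for each small fixed $\varepsilon$, with the corresponding bound at the other end. Pass to a subsequence along which $\sigma_n$ converges vaguely on $(0,1)$ to a measure $\sigma$. Then (5.2) gives $2\int u(1-u)\,d\sigma=1$.

Since $A\to\infty$, we may also assume that $\sigma_n/A$ converges weakly on $[0,1]$ to $\vartheta\delta_0+(1-\vartheta)\delta_1$, for some $\vartheta\in[0,1]$. In (5.3), retain only the pairs with one point in a fixed compact subinterval of $(0,1)$ and the other near an endpoint. Taking the limit and then enlarging the subinterval, we get
$$1\ge2\int\big(\vartheta u+(1-\vartheta)(1-u)\big)\,d\sigma\ge2\int\min(u,1-u)\,d\sigma>2\int u(1-u)\,d\sigma=1,$$
a contradiction. □

These results can be restated in terms of running time. Every chain considered here needs at least order $n$ steps to come within distance $1/4$ of uniform, since it moves at most one site per step. The difference appears at high accuracy. For any stochastic matrix, the worst-case total variation distance after $t$ steps is at least $\frac12(\rho^R)^t$, as one sees by testing against an eigenvector. To reach distance $\exp(-n^{1/3})$, every one-parameter chain therefore needs at least $cn^{4/3}$ steps, and every chain without holding needs at least $cn^{4/3}/\log^3n$ steps. The chain of Theorem 1 needs $O(n)$.
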